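\documentclass[11pt]{article}

\usepackage[total={6.5in, 9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\Crefname{assumption}{Assumption}{Assumptions}

\newcommand{\f}{\mathrm{f}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\pr}{\mathrm{p}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\rmdo}{\mathrm{do}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\epsb}{\bm{\epsilon}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Gc}{\mathcal{G}}
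\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Cc}{\mathcal{C}}

\begin{document}

\title{Consistency in Geometric Causal Models from Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal effect must sometimes be learned from one large dependent sample, such as a single map or chromosome.
Weinstein and Blei showed that symmetry makes this possible: in a geometric causal model with finite interference, effects identified by do-calculus have almost surely consistent estimators.
Their proof passes through a zero-one law, ergodicity of the model, and Lindenstrauss's pointwise ergodic theorem for amenable groups.
We replace all three with two short second-moment calculations.
One is the variance of a mean of independent variables.
The other expands a square and applies the Cauchy--Schwarz inequality.
The proof covers the same graphs, groups, averaging sets and estimator, including actions that do more than permute indices.
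Beyond basic probability, it uses only the soundness of do-calculus.
We also correct the description of which sites must be observed.
\end{abstract}

\section{Introduction}

With independent units, estimating an identified causal effect is routine.
We count how often each pattern occurs, insert the frequencies into the identification formula, and appeal to the law of large numbers.
Now suppose the units are plots in one field, and fertilizer runs from each plot into the next.
We can still count patterns, by sliding a window across the field.
But the windows overlap, and we need a new reason for the frequencies to converge.

\citet{WB} give a very general reason.
Their \textit{geometric causal models} (GCMs) have mechanisms that commute with a group of transformations, and the group takes over the job of moving the window.
Their main theoretical result, Proposition~7, states that the resulting plug-in estimate converges almost surely.
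To prove it they show that the noise is ergodic, using a zero-one law \citep{Ayach}, and that the data inherit ergodicity.
They then invoke the pointwise ergodic theorem of \citet{Lindenstrauss}.
Most of the difficulty sits in that theorem, whose proof combines a covering lemma, a transference argument, and convergence on a dense class of functions.

We give a direct proof.
In a GCM with finite interference, a pattern depends on finitely many noise variables, so suitable translates of it are exactly independent.
Their mean has small variance.
We show, by expanding one square, that a function with small second moment has small averages over all the averaging sets at once.
Convergence follows.
No ergodic theorem, zero-one law, covering lemma or transference principle is used, either by citation or within the proof.

One detail of the original statement needs repair.
As printed, it observes the translates of the outcome sites, whereas its proof reads the translates of a larger window that includes their causes.
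We prove the result for the larger window in all cases.
We also prove it for the printed observation set whenever translates of the outcome sites cover that window, as they do for sequences, lattices and genomes.
Without such a condition the printed version is false (\Cref{apx:example}).

\subsection{Related work}

\paragraph{Causal inference under symmetry.}
The model, the assumptions, the estimator and the consistency theorem are due to \citet{WB}.
So is the reduction to a finite causal model, which we prove again as \Cref{prop:finite}.
Our contribution is the shorter route to convergence.
\citet{Rabel} develop a different symmetry-based framework, aimed at identification rather than estimation theory.

\paragraph{Averages over groups.}
Shulman introduced tempered sequences and proved the pointwise ergodic theorem for them in $L^2$; see \citet[Sec.~5.6]{Tempelman} and the survey of \citet{Nevo}.
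\citet{Lindenstrauss} reached $L^1$, and \citet{Weiss} gave another covering proof.
Short proofs exist under other hypotheses.
\citet{Boretsky} require increasing sequences that satisfy Tempelman's stronger condition.
\citet{Frej} use concentration, and require a growth condition and near independence from all but finitely many translates.
The latter fails for permutation groups, where infinitely many elements fix a window.
Neither argument covers the assumptions used here.

\paragraph{Borrowed ideas.}
Deducing almost sure convergence from a maximal inequality and an approximation is a standard plan.
Moving a finite window off itself to gain independence is the usual device behind the zero-one law of \citet{HS} and its extension by \citet{Ayach}.
Fixing the maximizing index and squaring the adjoint is the classical Kolmogorov--Seliverstov, or $TT^*$, method; see \citet{LMS}.
The closest calculation we have seen is that of \citet[Theorem~2.1]{LMWW}, for intervals in $\Zb$.
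They compare an interval with its double and then bootstrap on the best constant.
A tempered sequence need not have doubles.
We ask only for an $L^1$ bound on the supremum, and then neither step is needed.
We claim no priority for the inequality itself (\Cref{prop:max}).
It belongs to Shulman's $L^2$ theory, and we have not been able to compare our proof with Shulman's original.

\section{A first look at the proof}

\paragraph{An example on the line.}
Take sites $\omega\in\Zb$, the group of shifts, and the graph $\ab\to\yb$.
Suppose each mechanism reads only sites at distance at most one.
The effect of $\ab$ on $y_0$ is $\pr(y_0\mid a_{-1:1})$, so we need the probability of each pattern of $(a_{-1:1},y_0)$.
Let $h$ indicate one pattern.
It depends only on the noise at sites $-2,\dots,2$, so its shifts by $5,10,\dots,5r$ are independent.
Their mean $\bar h$ has variance at most $1/(4r)$.
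Over a long interval, $h$ and $\bar h$ have the same average, apart from boundary terms.
It remains to show that the small error $\bar h-\Eb h$ stays small when we take the worst of all its averages.

\paragraph{The general recipe.}
The full proof has the same parts.
\begin{enumerate}
\item Bound the worst average of a function by its second moment (\Cref{prop:max}).
\item Apply the bound to a centered mean of independent translates (\Cref{prop:lln}).
\item Write the effect as a continuous function of finitely many pattern probabilities (\Cref{prop:finite}), and plug in the frequencies (\Cref{prop:main}).
\end{enumerate}
\Cref{sec:background} recalls the setting and \Cref{sec:theory} states these results.
Complete proofs are in \Cref{apx:proofs}.

\section{Background: Models and Assumptions}\label{sec:background}

Let $\Omega$ be a countably infinite set of sites and $\Gb$ a countably infinite group.
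Let $\Gc$ be a directed acyclic graph on a finite set $\Vc$, with observed nodes $\Vc_\obs$.
Node $v$ carries a variable $\xb^v\in(\Xc^v)^\Omega$ and noise $\epsb^v=(\epsilon^v_\omega)_{\omega\in\Omega}$, and $\Gb$ acts on the left on each of these spaces.
We write $\xb$ and $\epsb$ for the tuples over all $v$.
All maps and actions are measurable.

\begin{definition}[Geometric causal model; \citealp{WB}]
In a GCM the $\epsb^v$ are independent, and each has i.i.d.\ entries and a $\Gb$-invariant law. The variables satisfy
\begin{equation}
\xb^v=\f^v(\xb^{\pa(v)},\epsb^v),\qquad\text{where}\quad
\f^v(\phi\xb^{\pa(v)},\phi\epsb^v)=\phi\,\f^v(\xb^{\pa(v)},\epsb^v)\quad\text{for all }\phi\in\Gb .
\end{equation}
The intervention $\rmdo(\ab_\star)$ substitutes the constant $\ab_\star$ for the equations of the treatment variables $\ab$.
\end{definition}
\noindent Solving the equations in order gives $\xb=\F(\epsb)$ with $\F(\phi\epsb)=\phi\F(\epsb)$.
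Hence $\phi\xb$ has the same law as $\xb$.

An element $\phi$ is an \textit{index transform} if it acts on variables and noise through a bijection of $\Omega$, as in $(\phi\xb)_\omega=x_{\phi^{-1}(\omega)}$.
The group may also contain other elements, such as the reverse complement of a DNA sequence.
For these, $\phi^{-1}(W)$ denotes a set of sites on which the values of $\xb^v$ determine $(\phi\xb^v)_W$, for each $v$.

The next three conditions are Assumptions 2--4 of \citet{WB}.

\begin{assumption}[Mixing]\label{asm:mix}
Some sequence of index transforms $\phi_n\in\Gb$ satisfies $|\phi_n(L)\cap L|\to0$ for every finite $L\subset\Omega$.
\end{assumption}

\begin{assumption}[Finite interference]\label{asm:finite}
For each $v$ and $\omega$ there is a finite $D^v_\omega\subset\Omega$ such that $\f^v(\xb^{\pa(v)},\epsb^v)_\omega$ depends on its arguments only through their entries in $D^v_\omega$.
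\end{assumption}

\begin{assumption}[Averaging sets]\label{asm:sets}
The finite nonempty sets $G_1,G_2,\ldots\subset\Gb$ are
\begin{enumerate}
\item F\o lner: $|\phi G_n\setminus G_n|/|G_n|\to0$ for every $\phi\in\Gb$;
\item tempered: for some constant $c$, the sets $U_n\triangleq\bigcup_{k<n}G_k^{-1}G_n$ satisfy $|U_n|\le c|G_n|$;
\item local: $\phi^{-1}(W)$ is finite whenever $\phi\in G_n$ and $W\subset\Omega$ is finite.
\end{enumerate}
\end{assumption}
\noindent The sets $G_n$ need not be nested, grow at any given rate, or consist of index transforms.

\paragraph{Do-calculus.}
An effect is \textit{identified by do-calculus} if Pearl's three rules, with marginalization and conditioning, reduce it to an expression in the observational distribution.
For finite-valued variables, this expression is built from the entries of the observed probability table by finitely many sums, products and quotients.
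The rules are sound \citep[Theorem~3.4.1]{Pearl}.
We use this in the following form: the expression equals the effect in every causal Bayesian network on $\Gc$ with finite state spaces and strictly positive conditional probability tables.

\section{Theory}\label{sec:theory}

We first show that pattern frequencies converge (\Cref{sec:avg}).
We then express the effect through patterns (\Cref{sec:id}) and estimate it (\Cref{sec:est}).
Ergodicity comes last, as a by-product (\Cref{sec:erg}).

\subsection{Averaging}\label{sec:avg}

For a bounded real function $g$, write
\begin{equation}
\M_n g(\xb)\triangleq\frac1{|G_n|}\sum_{\phi\in G_n}g(\phi\xb),\qquad \|g\|_2\triangleq\big(\Eb\, g(\xb)^2\big)^{1/2}.
\end{equation}
Temperedness controls all of these averages together.

\begin{proposition}[Maximal inequality]\label{prop:max}
Let $\xb$ have any $\Gb$-invariant law, and let $(G_n)$ be tempered with constant $c$. Then every bounded $g$ satisfies
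\begin{equation}
\Eb\,\sup_n|\M_n g|\le\sqrt{1+2c}\;\|g\|_2 .
\end{equation}
\end{proposition}
\noindent See \Cref{apx:max} for the proof.
The constant comes from expanding a square: the diagonal terms contribute at most $1$ and the cross terms at most $2c$.

Mixing and the F\o lner property now give a strong law.

\begin{proposition}[Local averages converge]\label{prop:lln}
Consider a GCM satisfying \Cref{asm:mix,asm:sets}.
Let $h$ take values in $[0,1]$, and suppose $h(\F(\epsb))$ depends only on $\epsilon_K$ for some finite $K\subset\Omega$.
Then $\M_nh\to\Eb h$ almost surely.
\end{proposition}
\noindent See \Cref{apx:lln} for the proof.
The terms of $\M_nh$ may be strongly dependent.
Independence is needed only within an auxiliary mean, whose terms we are free to choose.

\subsection{Identification}\label{sec:id}

Fix disjoint sets of treatment variables $\ab$ and outcome variables $\yb$, a finite $S\subset\Omega$, and a value $\tilde y_S$.
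To find the sites that matter for $y_S$, work from children to parents and set
\begin{equation}\label{eqn:windows}
I^v\triangleq S^v\cup\bigcup_{u\in\ch(v)}K^u,\qquad K^v\triangleq\bigcup_{\omega\in I^v}D^v_\omega ,
\end{equation}
where $\ch(v)$ is the set of children of $v$, and $S^v$ is $S$ for outcome variables and empty otherwise.
Under \Cref{asm:finite} these sets are finite.
Define the observed \textit{window}, \textit{pattern} and \textit{table} by
\begin{equation}
I\triangleq\bigcup_{v\in\Vc_\obs}I^v,\qquad \zeta(\xb)\triangleq(x^v_{I^v})_{v\in\Vc_\obs},\qquad \pi(s)\triangleq\pr(\zeta(\xb)=s).
\end{equation}

\begin{proposition}[A finite formula]\label{prop:finite}
Consider a GCM with finite alphabets $\Xc^v$ that satisfies \Cref{asm:finite}.
The pattern $\zeta(\F(\epsb))$ depends only on $\epsilon_K$, where $K\triangleq\bigcup_vK^v$.
If the effect of $\ab$ on $\yb$ is identified by do-calculus and $\pi$ is strictly positive, then
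\begin{equation}\label{eqn:formula}
\pr(y_S=\tilde y_S;\rmdo(\ab_\star))=\psi(\pi).
\end{equation}
Here $\psi$ is continuous on tables with positive entries, and does not depend on the mechanisms or noise laws.
\end{proposition}
\noindent See \Cref{apx:finite} for the proof.

\subsection{Estimation}\label{sec:est}

The data are the observed variables on the translates of a finite set $W\subset\Omega$, that is, on
\begin{equation}
A_n\triangleq\bigcup_{\phi\in G_n}\phi^{-1}(W).
\end{equation}
This set is finite by \Cref{asm:sets}.
Say that $W$ \textit{covers} $I$ if $I\subseteq\bigcup_{\tau\in T}\tau^{-1}(W)$ for a finite set $T\subset\Gb$ of index transforms.
The choice $W=I$ always covers, with $T=\{\mathrm{Id}\}$.

\begin{proposition}[Main result: consistent estimation]\label{prop:main}
Consider a GCM with finite alphabets that satisfies \Cref{asm:mix,asm:finite,asm:sets}.
Suppose that the effect of $\ab$ on $\yb$ is identified by do-calculus, and that every configuration of the observed variables on finitely many sites has positive probability.
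Let $S\subset\Omega$ be finite and let $W$ cover $I$.
Then there are functions $q_n$, not depending on the mechanisms or noise laws, such that
\begin{equation}
q_n\big(x^{\Vc_\obs}_{A_n}\big)\xrightarrow{n\to\infty}\pr(y_S=\tilde y_S;\rmdo(\ab_\star))\qquad\text{almost surely.}
\end{equation}
\end{proposition}
\noindent See \Cref{apx:main} for the proof.

\paragraph{The observation set.}
With $W=I$, this is the result established in Appendix~B.7 of \citet{WB}, and $q_n$ is their plug-in estimator.
Their Proposition~7 is printed with $W=S$.
That choice is included here whenever $S$ covers $I$.
In particular it is included for every nonempty $S$ when the index transforms act transitively on $\Omega$.
If $S$ does not cover $I$, the data may miss the causes of $y_S$ altogether, and a consistent estimator need not exist (\Cref{apx:example}).

\subsection{Ergodicity}\label{sec:erg}

Consistency did not require ergodicity.
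Still, the same calculations recover the two intermediate results of the original proof \citep[Propositions~2 and~6]{WB}.

\begin{proposition}[By-products]\label{prop:erg}
(a) In a GCM satisfying \Cref{asm:mix}, the law of $\xb^\Cc$ is ergodic for every $\Cc\subseteq\Vc$: each invariant set has probability zero or one.
(b) If $\xb$ has any invariant ergodic law and $(G_n)$ is F\o lner and tempered, then $\M_nh\to\Eb h$ almost surely for every bounded $h$.
\end{proposition}
\noindent See \Cref{apx:erg} for the proof.

\section{Discussion}

Each hypothesis of the consistency theorem has a simple role.
Finite interference reduces the effect to a finite table.
Mixing supplies independent copies of a pattern, and the F\o lner property lets us replace the pattern by their mean.
Temperedness bounds the cross terms of one square.
Positivity keeps the identification formula continuous.

\paragraph{Limitations and assumptions}
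As in \citet{WB}, the estimator is built from a known graph, a known group action and known sets $D^v_\omega$.
The domain is countable and the alphabets are finite.
Our argument does not give Lindenstrauss's theorem for all integrable functions.
It is short because pattern indicators are bounded, so that case never arises.

\paragraph{Outlook}
The error bound in \Cref{eqn:error} is explicit, and the estimates of its two terms do not involve the mechanisms.
Pattern frequencies therefore converge at a rate that is uniform over models with the same action and interference sets.
This may be a useful starting point for confidence statements that hold at all sample sizes simultaneously.

\appendix

\section{Proofs}\label{apx:proofs}

\subsection{Proof of \Cref{prop:max}}\label{apx:max}
\begin{proof}
Replacing $g$ by $|g|$, assume $g\ge0$.
By monotone convergence it is enough to bound the maximum over $n\le N$.
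Let $e_n(\xb)$ indicate that $n$ is the first index attaining this maximum, so that $\sum_{n\le N}e_n=1$ everywhere.
Put
\[
w_n(\xb)\triangleq\frac1{|G_n|}\sum_{\phi\in G_n}e_n(\phi^{-1}\xb)\in[0,1].
\]
Invariance and the Cauchy--Schwarz inequality give
\[
\Eb\max_{n\le N}\M_ng=\sum_n\Eb[e_n\,\M_ng]=\sum_n\Eb[g\,w_n]\le\|g\|_2\,\Big\|\sum_nw_n\Big\|_2 .
\]
We expand the square of the last norm.
On the diagonal, $\Eb w_n^2\le\Eb w_n=\Eb e_n$.
For $k<n$, substituting $\phi\xb$ for $\xb$ in each term gives
\[
\Eb[w_kw_n]=\frac1{|G_k||G_n|}\sum_{\gamma\in G_k}\sum_{\phi\in G_n}\Eb\big[e_k(\gamma^{-1}\phi\xb)\,e_n(\xb)\big]
\le\frac1{|G_n|}\sum_{u\in U_n}\Eb\big[e_k(u\xb)\,e_n(\xb)\big],
\]
because for each fixed $\gamma$ the products $\gamma^{-1}\phi$ are distinct elements of $U_n$.
Now sum over $k<n$.
Since $\sum_{k<n}e_k(u\xb)\le1$ and $|U_n|\le c|G_n|$, the total is at most $c\,\Eb e_n$.
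Therefore
\[
\Big\|\sum_nw_n\Big\|_2^2\le(1+2c)\sum_n\Eb e_n=1+2c.\qedhere
\]
\end{proof}

\subsection{Proof of \Cref{prop:lln}}\label{apx:lln}
\begin{proof}
Choose index transforms $\beta_1,\dots,\beta_r$ for which the sets $\beta_j^{-1}(K)$ are pairwise disjoint.
This can be done one at a time.
For $L=K\cup\bigcup_{i<j}\beta_i^{-1}(K)$, \Cref{asm:mix} gives $\beta_j$ with $\beta_j(L)\cap L=\emptyset$, and then $\beta_j^{-1}(K)$ misses $L$.

The variable $h(\beta_j\xb)=h(\F(\beta_j\epsb))$ depends only on the noise at $\beta_j^{-1}(K)$.
So these $r$ variables are independent, with mean $\Eb h$ and values in $[0,1]$.
Hence
\[
g\triangleq\frac1r\sum_{j=1}^rh\circ\beta_j-\Eb h\qquad\text{satisfies}\qquad\|g\|_2\le\frac1{2\sqrt r}.
\]
Since $\M_n(h\circ\beta_j)(\xb)$ is the average of $h(\phi\xb)$ over $\phi\in\beta_jG_n$, we have
\begin{equation}\label{eqn:error}
|\M_nh-\Eb h|\le|\M_ng|+\max_{j\le r}\frac{|\beta_jG_n\setminus G_n|}{|G_n|}.
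\end{equation}
The last term tends to zero by the F\o lner property.
\Cref{prop:max} then gives
\[
\Eb\,\limsup_n|\M_nh-\Eb h|\le\Eb\,\sup_n|\M_ng|\le\sqrt{\frac{1+2c}{4r}} .
\]
The left side does not depend on $r$, so it is zero.
\end{proof}

\subsection{Proof of \Cref{prop:finite}}\label{apx:finite}
\begin{proof}
Let $z^v\triangleq x^v_{I^v}$, a finite-valued variable (constant if $I^v$ is empty).
By \Cref{eqn:windows}, $K^v\subseteq I^u$ for each parent $u$ of $v$.
So $z^v$ is a function of $z^{\pa(v)}$ and $\epsilon^v_{K^v}$.
By induction along $\Gc$, every $z^v$ is a function of $\epsilon_K$, which proves the first claim.

The noises are independent across $v$, so these equations define an ordinary causal Bayesian network on $\Gc$ with observed table $\pi$.
In it, $\rmdo(\ab_\star)$ sets each treatment variable $z^v$ to the restriction of $\ab_\star$ to $I^v$.
The outcome variables $z^v$ determine $y_S$.
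Let $\psi$ be the do-calculus expression for this network, summed over the outcome values that agree with $\tilde y_S$.
It is built from sums, products and quotients, so it is continuous on tables with positive entries.

If all conditional tables of the network are positive, soundness gives \Cref{eqn:formula}.
Otherwise mix each of them with the uniform distribution, with weight $t$, and let $t\downarrow0$.
The effect and the observed table are polynomials in $t$, and $\psi$ is continuous at $\pi$, so the identity passes to the limit.
\end{proof}

\subsection{Proof of \Cref{prop:main}}\label{apx:main}
\begin{proof}
Take $T$ from the definition of covering, and count patterns:
\[
\hat\pi_n(s)\triangleq\frac1{|G_n|}\sum_{\phi\in G_n:\;T\phi\subseteq G_n}h_s(\phi\xb),\qquad h_s(\xb)\triangleq\Ib[\zeta(\xb)=s].
\]
This is a function of $x^{\Vc_\obs}_{A_n}$.
Indeed, $(\phi\xb^v)_I$ can be read from the blocks $(\tau\phi\xb^v)_W$ for $\tau\in T$, and $x^v_{A_n}$ determines each block because $\tau\phi\in G_n$.

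Compared with $\M_nh_s$, the sum omits at most $\sum_{\tau\in T}|\tau G_n\setminus G_n|=o(|G_n|)$ terms, and none when $T=\{\mathrm{Id}\}$.
By \Cref{prop:finite}, $h_s(\F(\epsb))$ depends only on $\epsilon_K$.
So \Cref{prop:lln} gives $\hat\pi_n(s)\to\pi(s)>0$ almost surely, for each of the finitely many $s$.
Set $q_n\triangleq\psi(\hat\pi_n)$ when all entries of $\hat\pi_n$ are positive, and $q_n\triangleq0$ otherwise.
By continuity $q_n\to\psi(\pi)$ almost surely, and this limit is the effect by \Cref{eqn:formula}.
\end{proof}

\subsection{Proof of \Cref{prop:erg}}\label{apx:erg}
\begin{proof}
(a) Let $h(\epsb)$ indicate that $\xb^\Cc$ lies in a given invariant set, so $h\circ\phi=h$ for all $\phi$.
Given $\eta>0$, choose a $[0,1]$-valued function $h'$ of $\epsilon_K$, for some finite $K$, with $\|h-h'\|_2\le\eta$.
Take $\beta_1,\dots,\beta_r$ for this $K$ as in \Cref{apx:lln}.
Since $h=\frac1r\sum_jh\circ\beta_j$,
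\[
\|h-\Eb h'\|_2\le\eta+\Big\|\frac1r\sum_jh'\circ\beta_j-\Eb h'\Big\|_2\le\eta+\frac1{2\sqrt r}.
\]
As $\eta$ and $r$ are arbitrary, $h$ has variance zero.

(b) Rescale so that $0\le h\le1$.
We use the least-norm argument of \citet{AB}.
The closed convex hull of $\{h\circ\phi:\phi\in\Gb\}$ in $L^2$ has a unique element of least norm.
The group preserves both the hull and the norm, so it fixes this element.
Since $\Gb$ is countable and the law is ergodic, the element is almost surely constant, and the constant is $\Eb h$.
Hence there are finite convex combinations for which $g=\sum_j\lambda_j\,h\circ\beta_j-\Eb h$ has arbitrarily small norm.
\Cref{eqn:error} holds for such $g$, and the proof ends as in \Cref{apx:lln}.
\end{proof}

\section{Observing Only the Outcome Sites}\label{apx:example}

We show that the covering condition cannot be dropped when $W=S$.
Let $\Omega=\Zb\times\{0,1\}$, let $\Gb=\Zb$ shift the first coordinate, and take $G_n=\{-n,\dots,n\}$.
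On the graph $\ab\to\yb$, with both variables observed, set
\[
a_{(i,j)}=\epsilon^a_{(i,j)}\sim\mathrm{Bernoulli}(1/2),\qquad
y_{(i,j)}=a_{(i,1-j)}+\epsilon^y_{(i,j)}\bmod 2,\qquad
\epsilon^y_{(i,j)}\sim\mathrm{Bernoulli}(\theta).
\]
For every $\theta\in(0,1)$, \Cref{asm:mix,asm:finite,asm:sets} and positivity hold, and the effect is identified by do-calculus.
With $S=\{(0,0)\}$ it is $\pr(y_S=1;\rmdo(\ab=\mathbf 0))=\theta$.

If $W=S$, then $A_n\subset\Zb\times\{0\}$.
On that row the entries of $\ab$ and $\yb$ are independent fair bits, whatever the value of $\theta$.
So no sequence of functions of these data is consistent for two different values of $\theta$.
The window $I=\{(0,0),(0,1)\}$ meets both rows, and \Cref{prop:main} applies with $W=I$.

\end{document}
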